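# Geometric Scattering without Self-Adjointness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric scattering transform is a cascade of diffusion wavelets and pointwise nonlinearities. Chew et al. showed that, on a general measure space, these wavelets form a frame with universal bounds and the transform is nonexpansive. Their theory requires a self-adjoint operator, and they asked for a variant covering operators, such as nonbacktracking matrices, that are not self-adjoint.

We determine how far these guarantees extend. The lower frame bound holds for every Hilbert space contraction, with constant $1/15$. The upper bound does not. For the lazy random walk, the heat semigroup, and every other lazy diffusion with finite mean step count, the optimal upper frame bound on directed graphs with $N$ vertices is $3\log_2N+O(1)$. The optimal Lipschitz constant of the $\ell$-th scattering layer is of order $(3\log_2N+O(1))^{\ell/2}$. Moreover, there are finite directed graphs on which the scattering transform of every nonconstant real signal has infinite energy. In the positive direction, nonbacktracking walks on hypergraphs of minimum degree three have universal frame bounds, and the spectral function $e^{-\sqrt\lambda}$ restores nonexpansiveness for all contractions.

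## 1 Introduction

A useful representation of a signal should not amplify noise. Mallat's scattering transform [15] has this property at every depth. Its filter bank does not increase energy, and neither does the modulus, so the whole cascade is nonexpansive. The same argument supports the versions of the transform on undirected graphs [7, 8, 17, 21].

Chew, Hirn, Krishnaswamy, Needell, Perlmutter, Steach, Viswanath, and Wu [2] placed these constructions in a common framework. They start from a self-adjoint, positive semidefinite operator $\mathcal L$ on a measure space, form a diffusion operator $H=g(\mathcal L)$, and take differences of its dyadic powers as wavelets. Their Proposition 1 and Theorem 1 state that the wavelet transform $\mathcal W_J$ and the scattering transform $S$ satisfy

$$c\|f\|^2\le\|\mathcal W_Jf\|^2\le\|f\|^2,\qquad \|Sf_1-Sf_2\|\le\|f_1-f_2\|, \tag{1}$$

with a universal constant $c>0$.

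Directed graphs enter this framework through Hermitian matrices such as the magnetic Laplacian. The random walk that follows the arrows is excluded unless it is reversible. So are the nonbacktracking operators used for hypergraph clustering [3], and Section 3.2 of [2] raises the problem of adapting the theory to operators of that kind.

The wavelets are polynomials in $H$, so their definition needs no symmetry. Every random walk is also a contraction with respect to its stationary measure. It is therefore natural to ask whether (1) holds for contractions.

### 1.1 Contributions and Main Results

The two frame inequalities in (1) behave differently. The lower one holds for every contraction (Theorem 1). The upper one is governed by the logarithm of a sector constant (Theorem 2).

On directed graphs with $N$ vertices, we find the optimal upper frame bound up to an additive constant. It equals $3\log_2N+O(1)$ for every diffusion of finite mean, a class that contains the lazy walk and the heat semigroup used in [2]. The loss recurs in full at each layer of the scattering transform (Theorem 3).

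Our main example shows that more than continuity is lost. On a directed cycle with one extra vertex, the energy of every nonconstant real signal grows by a factor of order $\log N$ per layer (Theorem 4). Thus, on a finite graph, the only real signals with square-summable scattering coefficients can be the constants.

We then give two variants of the theory that avoid these obstructions. Nonbacktracking walks have universal frame bounds if all degrees, or all edge sizes, are at least three (Theorem 5). For arbitrary contractions, (1) holds with $g(\lambda)=e^{-\sqrt\lambda}$, and we find the rate at which it fails for $e^{-\lambda^\beta}$ as $\beta\to1$ (Theorem 6).

### 1.2 Notation and Organization

Throughout, $\mathcal H$ is a complex Hilbert space, equal to $\mathbf L^2(X,\mu)$ whenever the modulus is involved. A contraction is a linear operator of norm at most one. Families of vectors or scalars carry the $\ell^2$ norm. We write $\operatorname{Lip}$ for the Lipschitz constant and $\operatorname{osc}(f)=\max f-\min f$ for real $f$.

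Section 2 contains the definitions, and Section 3 discusses examples and prior work. Frame bounds are stated in Section 4, the results on directed graphs in Section 5, and the two variants in Section 6. Section 7 concludes. The proofs are in the appendices.

## 2 Definitions

### 2.1 Diffusion Operators and Wavelet Transforms

Given a contraction $H$ and $J\ge0$, we follow [2] and set

$$W_0=I-H,\qquad W_j=H^{2^{j-1}}-H^{2^j}\quad(1\le j\le J),\qquad A_J=H^{2^J}.$$

The wavelet transform is $\mathcal W_Jf=\{W_jf\}_{j=0}^J\cup\{A_Jf\}$. Its optimal upper frame bound is

$$B_J(H)=\sup_{\|f\|=1}\|\mathcal W_Jf\|^2 .$$

**Definition 1.** A *Markov spectral function* is a function

$$g(\lambda)=\sum_{r\ge0}q_r(1-\lambda)^r,\qquad q_r\ge0,\quad\sum_rq_r=1,\quad0<q_0<1.$$

Its *mean* is $a=\sum_r rq_r\in(0,\infty]$. For a contraction $P$ and $\mathcal L=I-P$, the associated diffusion operator is $H=g(\mathcal L)=\sum_rq_rP^r$.

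If $P$ is a random walk, then $H$ performs a random number of its steps, and $a$ is the expected number. The functions $1-\lambda/2$ and $e^{-\lambda}$ give the lazy walk and the heat semigroup. Both have finite mean and $q_0\ge1/4$.

### 2.2 The Scattering Transform

For a path $p=(j_1,\dots,j_\ell)\in\{0,\dots,J\}^\ell$, let

$$U[p]f=\big|W_{j_\ell}\cdots|W_{j_1}f|\cdots\big|,\qquad S[p]f=A_JU[p]f,$$

with $U[p]f=f$ for the empty path. When $\mu$ is a probability measure, also let $\overline S[p]f=|\int U[p]f\,d\mu|$.

The windowed and non-windowed transforms $S$ and $\overline S$ collect these coefficients over all paths. Their $\ell$-th layers $S^\ell$ and $\overline S^\ell$ collect those of length $\ell$.

## 3 Examples and Relationship to Prior Work

### 3.1 Directed Graphs

By a *directed graph* we mean a finite, strongly connected, weighted one, with loops allowed. We let $P$ be its random walk matrix and $\mu$ its stationary probability measure. By Jensen's inequality, $P$ is a contraction on $\mathbf L^2(\mu)$.

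Sevi, Rilling, and Borgnat [18] construct wavelets from this operator. Perlmutter et al. [17] prove (1) for asymmetric matrices that are self-adjoint for a weighted inner product. Koke and Kutyniok [13] develop scattering for normal operators. They take upper frame bounds as hypotheses and derive Lipschitz estimates involving their product, which they note need not be tight. We are not aware of an earlier determination of the optimal frame bounds on directed graphs, or of an example like Theorem 4.

Our examples are *directed wheels*. Let $X=\mathbb Z_n\cup\{*\}$, where $*$ is called the hub, and let $\nu$ be a probability measure on $\mathbb Z_n$. For $x\in\mathbb Z_n$, define

$$L_0f(x)=f(x)-f(x+1),\qquad L_0f(*)=0,$$

$$Mf(x)=\nu(x)\big(f(x)-f(*)\big),\qquad Mf(*)=\sum_x\nu(x)\big(f(*)-f(x)\big).$$

For $0<\alpha,\epsilon\le1/2$, put

$$L=L_0+\epsilon M,\qquad P=I-\alpha L. \tag{2}$$

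This is the random walk on a directed cycle with weak undirected spokes and loops. It is irreducible and doubly stochastic, so $\mu$ is uniform. The parameter $\alpha$ sets the unit of time, which lets us treat all spectral functions of finite mean together.

### 3.2 Nonbacktracking Walks on Hypergraphs

Consider a finite hypergraph whose degrees and edge sizes are all at least two. Let $X$ be the set of pairs $(v,e)$ with $v\in e$, equipped with the uniform measure. From $(v,e)$, the *nonbacktracking walk* chooses a uniform edge $e'\ne e$ containing $v$. It then chooses a uniform vertex $v'\ne v$ of $e'$ and moves to $(v',e')$. Its transition matrix is a doubly stochastic weighting of the nonbacktracking matrix studied in [3].

### 3.3 Square Functions of Contractions

Frame bounds for $\mathcal W_J$ are square function estimates, and several of our tools have precedents in that subject.

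Le Merdy and Xu [14] prove square function and oscillation inequalities for analytic positive contractions, with constants depending on the operator. Lemma 1 below is an explicit Hilbert space form of the Littlewood–Paley inequality they use. Haak and Ouhabaz [9] use a lower square function estimate for contraction semigroups, which is a continuous-scale relative of Theorem 1.

Powers of a walk with drift are known to behave badly in pointwise ergodic theory [1]. Cycle decompositions are a standard route to sector conditions [11, 16]. The fact that fractional powers produce analytic semigroups goes back to Yosida [20]; see Dungey [6] for discrete time. Theorem 6 adds the exact constant $1$, which is needed at infinite depth.

## 4 Frame Bounds

Our first result requires neither normality nor any spectral information.

**Theorem 1.** *For every contraction $H$, every $J\ge0$, and every $f\in\mathcal H$,*

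$$\|\mathcal W_Jf\|^2\ge\tfrac1{15}\|f\|^2.$$

For a proof, see Appendix A. For comparison, the proof in [2] gives $c=(2^{-1/2}-1/2)^2<1/23$ in the self-adjoint case.

The upper bound depends on how far $H$ moves a signal relative to the energy it dissipates.

**Definition 2.** Let $\mathcal E(f)=\|f\|^2-\|Hf\|^2$. The *sector constant* $K(H)$ is the least $K\ge1$ such that

$$|\langle(I-H)f,h\rangle|\le K\,\mathcal E(f)^{1/2}\mathcal E(h)^{1/2}\qquad\text{for all }f,h\in\mathcal H.$$

If there is no such $K$, we set $K(H)=\infty$.

**Theorem 2.** *Let $H$ be a contraction with $K=K(H)<\infty$. Then, for all $J$,*

$$B_J(H)\le3\log_2K+22. \tag{3}$$

*Moreover, for all $f\in\mathcal H$,*

$$\sum_{j=0}^J\|W_jf\|^2\le4K^2\big(\|f\|^2-\|A_Jf\|^2\big). \tag{4}$$

For a proof, see Appendix B. A bound of order $\log K$ could also be reduced to a scalar computation through the numerical range [5], at the cost of a constant factor. Our direct argument gives the coefficient $3$, which the next theorem shows to be optimal.

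## 5 Continuity and Divergence on Directed Graphs

### 5.1 Optimal Frame and Lipschitz Constants

**Theorem 3.** *Let $g$ be a Markov spectral function and let $N\ge256$.*

*(i) On every directed graph with $N$ vertices, for all $J$ and $\ell$,*

$$B_J(H)\le3\log_2N+C_g,\qquad\operatorname{Lip}(S^\ell)^2\le(3\log_2N+C_g)^\ell.$$

*Here $C_g$ depends only on $q_0$, and $C_g=22$ if $q_0\ge1/4$.*

*(ii) If $g$ has finite mean, there are a directed graph with $N$ vertices and a scale $J$ such that, for all $\ell\ge0$,*

$$B_J(H)\ge3\log_2N-23,\qquad\operatorname{Lip}(S^\ell)^2\ge\tfrac18(3\log_2N-23)^\ell.$$

For a proof, see Appendix C.

The quantity $3\log_2N$ has a simple origin. A wave travels around the cycle in time of order $N$ but survives for time of order $N^2$, so about $\log_2N$ dyadic scales see it undamped. Doubling exchanges the phases $2\pi/3$ and $4\pi/3$. Each of these scales can therefore contribute $|e^{2\pi i/3}-e^{4\pi i/3}|^2=3$.

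**Remark 1.** Weights and loops are not needed for the frame bound to fail. For the lazy walk on the unweighted directed cycle with $N=3\cdot2^k$ vertices, $\sup_JB_J(H)\ge3\log_2N-21$. This is shown in Appendix E.

### 5.2 Divergence of the Scattering Transform

The perturbation used for Theorem 3(ii) shrinks as $\ell$ grows, so that theorem does not describe the energy of a fixed signal. The next result does. Set

$$\Gamma_N=\tfrac14\log_2N-3\log_2\log_2N.$$

**Theorem 4.** *There is an absolute constant $N_0$ with the following property. Let $g$ be a Markov spectral function of finite mean, and let $N\ge N_0$. Then there are a directed graph with $N$ vertices and a scale $J_0$ such that, for all $J\ge J_0$, all real $f$, and all $\ell\ge1$,*

$$\|S^\ell f\|^2\ \ge\ \|\overline S^\ell f\|^2\ \ge\ c\,\Gamma_N^\ell\operatorname{osc}(f)^2,$$

*where $c>0$ depends only on $N$ and $J$. In particular, $\|Sf\|=\|\overline Sf\|=\infty$ for every nonconstant real $f$.*

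For a proof, see Appendix D. By Theorem 3(i), the growth rate is optimal up to a factor $12+o(1)$.

The proof rests on the following mechanism. At roughly $\log_2N$ scales, one scattering step acts on the three thirds of the cycle approximately as the Ducci map [4],

$$(x,y,z)\mapsto(|y-z|,|z-x|,|x-y|).$$

This map fixes $(0,1,1)$, so each layer makes about $\log_2N$ copies of that pattern. Diffusion gradually erodes the copies, and the hub serves to rebuild them. At most three steps turn any nonconstant signal into a fresh two-level pattern, at a cost that the subsequent copying outweighs.

**Remark 2.** In [2], a random walk is made self-adjoint by reweighting the measure. No reweighting repairs our examples. The frame lower bound in Theorem 3 is obtained on an eigenvector, and the divergence in Theorem 4 holds in every norm on $\mathbb R^N$.

## 6 Variants with Universal Bounds

### 6.1 Nonbacktracking Walks

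Nonbacktracking walks are generally not reversible. Nevertheless, branching prevents the coherent transport behind Theorems 3 and 4.

**Theorem 5.** *Let $P$ be a nonbacktracking walk as in Section 3.2, and let $H=(I+P)/2$.*

*(i) Suppose that all degrees are at least three, or that all edge sizes are at least three. Then, for all $J$,*

$$\tfrac1{15}\|f\|^2\le\|\mathcal W_Jf\|^2\le16\|f\|^2.$$

*The filter bank $\{W_j/4\}_{j=0}^J\cup\{A_J\}$ satisfies (1) with $c=1/240$.*

*(ii) Let $r=3\cdot2^k$, and replace every edge of a graph of minimum degree three by a path of $r$ edges. On the resulting graph, $\sup_JB_J(H)\ge3\log_2r-21$.*

For a proof, see Appendix E.

### 6.2 Spectral Functions of Infinite Mean

By Theorem 3, a Markov spectral function that works on all directed graphs must have infinite mean. For $0<\beta<1$, let $g_\beta(\lambda)=e^{-\lambda^\beta}$. The Taylor coefficients of $1-(1-w)^\beta$ are nonnegative and sum to one. Hence $g_\beta$ is a Markov spectral function, and its mean $-g_\beta'(0^+)$ is infinite.

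**Theorem 6.** *(i) Let $P$ be any contraction and let $H=e^{-\sqrt{I-P}}$. Then (1) holds for all $J$, with $c=1/15$.*

*(ii) Let $1/2\le\beta<1$, and let $B$ be the supremum of $B_J(g_\beta(I-P))$ over all $J$ and all contractions $P$. Then*

$$3\log_2\frac1{1-\beta}-19\le B\le3\log_2\frac1{1-\beta}+22.$$

*The same bounds hold if $P$ ranges only over directed graphs.*

For a proof, see Appendix F.

**Remark 3.** On a directed graph, $A_J$ preserves integrals. Hence $|\overline S[p]f_1-\overline S[p]f_2|\le\|S[p]f_1-S[p]f_2\|$, and part (i) makes $\overline S$ nonexpansive as well.

**Remark 4.** Our lower bounds concern diffusion wavelets, not all filter banks. For example, differences of Cesàro averages obey a universal upper bound for every contraction [10].

## 7 Conclusion

Self-adjointness can be dropped from the lower frame bound of [2] at no cost. For diffusions of finite mean, dropping it raises the optimal upper bound to $3\log_2N+O(1)$ and can make the scattering transform diverge. Branching nonbacktracking walks, after a fixed rescaling, and the spectral function $e^{-\sqrt\lambda}$ both recover the original guarantees.

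We have not found the optimal coefficient in the growth rate of Theorem 4, which lies between $1/4$ and $3$. That example also needs large $N$ and very light spokes. We do not know whether divergence occurs for the lazy walk on the unweighted directed cycle.

## Appendix A. The Proof of Theorem 1

For $n\ge1$, let $|h|_n^2=\|h\|^2-\|H^nh\|^2$. This defines a seminorm, and

$$|h|_n^2+|H^nh|_n^2=|h|_{2n}^2\le\|h\|^2.$$

Put $d_0=\|f\|^2-\|Hf\|^2$, and $d_j=\|H^{2^{j-1}}f\|^2-\|H^{2^j}f\|^2$ for $j\ge1$.

Fix $j\ge1$. Let $n=2^{j-1}$, $x=H^nf$, $y=H^{2n}f$, and $z=H^{3n}f$. Then

$$d_j=|x|_n^2,\qquad d_{j+1}=|y|_n^2+|z|_n^2,\qquad\|W_jf\|^2\ge|x-y|_n^2+|y-z|_n^2.$$

Write $x=(x-y)+\frac12(y-z)+\frac12y+\frac12z$. The triangle and Cauchy–Schwarz inequalities give

$$d_j\le\Big(1+\frac14+\frac54+\frac54\Big)\Big(\|W_jf\|^2+\frac15d_{j+1}\Big).$$

Thus $\|W_jf\|^2\ge\frac4{15}d_j-\frac15d_{j+1}$. In the same way, writing $f=(f-Hf)+Hf$ and using $|\cdot|_1$ gives $\|W_0f\|^2\ge\frac16d_0-\frac15d_1$. Summing these inequalities yields

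$$\sum_{j=0}^J\|W_jf\|^2\ge\frac1{15}\sum_{j=0}^Jd_j-\frac15d_{J+1}\ge\frac1{15}\big(\|f\|^2-\|A_Jf\|^2\big)-\frac15\|A_Jf\|^2.$$

Adding $\|A_Jf\|^2$ completes the proof. ∎

## Appendix B. The Proof of Theorem 2

Let $\Delta=(I-H^*H)^{1/2}$, so that $\mathcal E(h)=\|\Delta h\|^2$. For integers $t\ge0$, put

$$x_t=\Delta H^tf,\qquad v_t=(I-H)H^tf.$$

Then $\sum_{t<T}\|x_t\|^2=\|f\|^2-\|H^Tf\|^2$.

**Lemma 1.** *For all $T\ge1$,*

$$\sum_{t<T}(t+1)^2\|x_t-x_{t+1}\|^2\le\sum_{t<T}(2t+1)\|v_t\|^2\le4K^2\sum_{t<T}\|x_t\|^2.$$

*Proof.* We have $\|x_t-x_{t+1}\|^2=\mathcal E(v_t)=\|v_t\|^2-\|v_{t+1}\|^2$. Summation by parts gives the first inequality.

Let $\Sigma$ be the middle sum. By Definition 2,

$$\|v_t\|^2=\langle(I-H)H^tf,v_t\rangle\le K\|x_t\|\,\|x_t-x_{t+1}\|.$$

Cauchy–Schwarz and the first inequality then give $\Sigma\le2K(\sum_{t<T}\|x_t\|^2)^{1/2}\,\Sigma^{1/2}$, which is the second inequality. ∎

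*Proof of (4).* We have $W_0f=v_0$. For $j\ge1$ and $n=2^{j-1}$, we have $W_jf=\sum_{n\le t<2n}v_t$, so $\|W_jf\|^2\le\sum_{n\le t<2n}t\|v_t\|^2$. Now apply Lemma 1 with $T=2^J$. ∎

*Proof of (3).* Let $\|f\|=1$. Below, $n$ ranges over $1,2,4,\dots$. Lemma 1 implies $v_t\to0$, so $H^tW_jf\to0$. Telescoping gives, for $n=2^{j-1}$,

$$\|W_jf\|^2=\sum_{t\ge0}\|\Delta H^tW_jf\|^2=\sum_{t\ge n}\|x_t-x_{t+n}\|^2.$$

Let $r=\lceil\log_2K\rceil$ and $R=2^r$. Let $Q_n$ be the part of the last sum with $n\le t<Rn$, and let $Q_n'$ be the rest.

By Cauchy–Schwarz, $Q'_n\le n^2\sum_{t\ge Rn}\|x_t-x_{t+1}\|^2$. Lemma 1 therefore gives

$$\sum_nQ_n'\le\frac4{3R^2}\sum_tt^2\|x_t-x_{t+1}\|^2\le\frac{16}3.$$

To bound $Q_n$, write $E(n,i)=\sum_{n\le t<2^in}\|x_t\|^2$. Each $t$ occurs for at most $i$ values of $n$, so $\sum_nE(n,i)\le i$. Any three vectors satisfy

$$\|x-y\|^2+\|y-z\|^2+\|x-z\|^2\le3\big(\|x\|^2+\|y\|^2+\|z\|^2\big).$$

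Apply this to $(x_t,x_{t+n},x_{t+2n})$ and sum over $n\le t<2Rn$. The three sums on the left are at least $Q_n$, $Q_n-2E(n,2)$, and $Q_{2n}$, respectively. Hence

$$2Q_n+Q_{2n}\le9E(n,r+2)+2E(n,2).$$

Summing over $n$ and using $Q_1\le4$ gives $3\sum_nQ_n\le9r+26$. It follows that $\sum_{j\ge1}\|W_jf\|^2\le3r+14$.

Finally, $\|W_0f\|^2+\|A_Jf\|^2\le5$ and $r\le\log_2K+1$, which proves (3). ∎

## Appendix C. The Proof of Theorem 3

We need three lemmas. The first uses the standard representation of sectorial forms [12, Chapter VI].

**Lemma 2.** *Let $H=q_0I+(1-q_0)Q$, where $Q$ is a contraction and $0<q_0<1$. Suppose that $\langle(I-H)f,f\rangle$ lies in the closed sector $|\arg z|\le\theta<\pi/2$ for every $f$. Then*

$$K(H)\le\max\{1,(2q_0\cos\theta)^{-1}\}.$$

*Proof.* Write $I-H=D+iY$ with $D$ and $Y$ self-adjoint. By hypothesis, $D\ge0$ and $\pm Y\le(\tan\theta)D$. Hence $Y=D^{1/2}ZD^{1/2}$ for a self-adjoint $Z$ with $\|Z\|\le\tan\theta$. Since $\|I+iZ\|\le\sec\theta$,

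$$|\langle(I-H)f,h\rangle|\le\sec\theta\,\langle Df,f\rangle^{1/2}\langle Dh,h\rangle^{1/2}.$$

Expanding $\|Hf\|^2$ and using $\|Qf\|\le\|f\|$ gives

$$\mathcal E(f)\ge2q_0(1-q_0)\operatorname{Re}\langle(I-Q)f,f\rangle=2q_0\langle Df,f\rangle.$$

The two estimates together prove the lemma. ∎

**Lemma 3.** *Let $\zeta=e^{-\eta}e^{2\pi i/3}$ with $0<\eta\le1$, and let $m=\lfloor\log_2(1/\eta)\rfloor$. Then*

$$\sum_{j=0}^{m-1}|\zeta^{2^j}-\zeta^{2^{j+1}}|^2>3\log_2(1/\eta)-12,\qquad|\zeta^{2^m}|^2>\tfrac18.$$

*Proof.* With $\rho=e^{-2^j\eta}$, the $j$-th term is $\rho^2+\rho^3+\rho^4\ge3\rho^3\ge3-9\cdot2^j\eta$. The sum is therefore at least $3m-9$. Also $|\zeta^{2^m}|^2\ge e^{-2}$. ∎

**Lemma 4.** *Let $g$ have finite mean $a$, let $L$ be as in (2), and let $t_0>0$. Put $\alpha_s=2^{-s}t_0/a$ and $H_s=g(\alpha_sL)$. Then, for each $j\in\mathbb Z$,*

$$H_s^{2^{s+j}}\to e^{-2^jt_0L}\qquad\text{as }s\to\infty.$$

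*Proof.* For small $\alpha$, the matrix $I-\alpha L$ is a contraction. By dominated convergence,

$$\frac{I-g(\alpha L)}\alpha=L\sum_rq_r\sum_{t<r}(I-\alpha L)^t\to aL\qquad\text{as }\alpha\to0.$$

Thus $H_s=I-2^{-s}(t_0L+o(1))$, which implies the claim. ∎

*Proof of Theorem 3(i).* The matrix $H$ is stochastic and preserves $\mu$. The flow $\mu(x)H(x,y)$ thus has equal inflow and outflow at each vertex. It is therefore a sum of simple directed cycles $C$ with weights $w_C\ge0$, and

$$\langle(I-H)f,f\rangle=\sum_Cw_C\sum_{(x,y)\in C}\big(f(x)-f(y)\big)\overline{f(x)}.$$

Diagonalize the shift on a cycle of length $r\le N$. The inner sum becomes a nonnegative combination of the numbers $1-\omega$ with $\omega^r=1$. These lie in the sector of half-angle $\pi/2-\pi/N$.

Since $\sin(\pi/N)\ge2/N$, Lemma 2 gives $K(H)\le\max\{1,N/(4q_0)\}$. The frame bound now follows from (3).

The modulus and $A_J$ are nonexpansive. Applying the frame bound once per layer gives $\operatorname{Lip}(S^\ell)^2\le B_J(H)^\ell$. ∎

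*Proof of Theorem 3(ii).* Take the wheel with $n=N-1$, $\nu\equiv1/n$, and $\epsilon=1/n$. Let $\theta=2\pi/n$, and define $\chi(x)=e^{i\theta x}$ on the cycle and $\chi(*)=0$. Then $L\chi=\lambda\chi$, where $\lambda=1-e^{i\theta}+n^{-2}$.

Choose $t_0=2\pi/(3\sin\theta)\le\pi n/6$. Then $e^{-t_0\lambda}=e^{-\eta}e^{2\pi i/3}$, where

$$\eta=t_0(1-\cos\theta+n^{-2})\le11/n.$$

Take $\alpha=\alpha_s$ and $J=s+m$, with $m$ as in Lemma 3, and write $H\chi=z\chi$. For large $s$, Lemmas 3 and 4 give

$$\Lambda:=\sum_{j=1}^J|z^{2^{j-1}}-z^{2^j}|^2\ge3\log_2N-23,\qquad|z^{2^J}|^2\ge\tfrac18.$$

Testing on $\chi$ shows that $B_J(H)\ge\Lambda$.

For the Lipschitz bound, we find a signal near which the modulus acts linearly. Let $\psi=1$ on the cycle and $\psi(*)=-n$. Then $L\psi=\epsilon(1+1/n)\psi$, so $\psi$ is an eigenvector of $H$ with eigenvalue in $(0,1)$. Each $W_j\psi$ is thus a positive multiple of $\psi$. Moreover, each $W_j$ annihilates constants, and

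$$|\psi|=\frac{2n}{n+1}-\frac{n-1}{n+1}\psi.$$

For the input $\psi$, every function to which the modulus is applied is therefore a nonzero multiple of $\psi$. In particular, it has a constant nonzero sign on the cycle.

Let $h=\operatorname{Re}\chi$. For every real polynomial $\phi$, the function $\phi(H)h=\operatorname{Re}(\phi(z)\chi)$ vanishes at the hub and has norm $|\phi(z)|\,\|h\|$. Fix $\ell$. For sufficiently small $\delta>0$, induction along each path of length $\ell$ gives

$$U[p](\psi+\delta h)-U[p]\psi=\pm\delta\,W_{j_\ell}\cdots W_{j_1}h.$$

Applying $A_J$ and summing over paths yields $\operatorname{Lip}(S^\ell)^2\ge|z^{2^J}|^2\Lambda^\ell$. ∎

## Appendix D. The Proof of Theorem 4

We work in continuous time and then apply Lemma 4. In this appendix, $n=N-1$ is large, and $c$, $C$, and all implied constants are absolute. We write $\|\cdot\|_\infty$ for the supremum norm and for the operator norm it induces.

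### D.1 The Graph and Preliminary Estimates

Let $k=\log_2n$, $m=\lceil k^2\rceil$, and $\mathcal T=\{2^jn/3:j\in\mathbb Z\}$. Choose a short time $b\in\mathcal T$ and a long time $\tau\in\mathcal T$ with

$$\tfrac14<b\le\tfrac12,\qquad2^mn^{10}\le\tau<2^{m+1}n^{10}.$$

Let $\mathcal T_*=\mathcal T\cap[n/3,\,n^2/k^8]$. Then $k-8\log_2k\le|\mathcal T_*|\le k$. For $t\in\mathcal T_*$, the numbers $t$ and $2t$ are congruent modulo $n$ to $n/3$ and $-n/3$, in some order.

Split $\mathbb R/n\mathbb Z$ into three half-open arcs $\Omega_0,\Omega_1,\Omega_2$ of equal length. We use the wheel in which $\epsilon=1/\tau$ and $\nu$ is uniform on the vertices in $\Omega_0$. Set

$$T_t=e^{-tL},\qquad V_t=T_t-T_{2t},$$

and define $T_t^0$ and $V_t^0$ in the same way from $L_0$. Both semigroups are doubly stochastic. Hence $\|V_tu\|_\infty\le\operatorname{osc}(u)$ for real $u$. Since $\|M\|_\infty\le2$, Duhamel's formula gives

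$$\|T_t-T_t^0\|_\infty\le2\epsilon t. \tag{5}$$

On the cycle, $T_t^0u(x)=\mathbb E\,u(x+Y_t)$, where $Y_t$ is Poisson with mean $t$. Put $R=n/(12m)$. For $t\le2n^2/k^8$, the standard Poisson tail bound gives

$$\mathbb P\big(|Y_t-t|\ge R/2\big)\le2\exp\Big(-\frac{R^2}{8t+4R}\Big)\le e^{-ck^4}\le\epsilon. \tag{6}$$

Call a cycle vertex *$r$-deep* if it has distance at least $rR$ from the endpoints of the arcs. Each arc contains $m$-deep vertices.

Let $\Pi$ replace the values on the cycle by their average and leave the hub value unchanged. The Fourier transform gives $\|T_t^0-\Pi\|_\infty\le\sqrt n\,e^{-8t/n^2}$. With $\delta=\epsilon n^3$, estimate (5) therefore yields $\|T_{n^3}-\Pi\|_\infty=O(\delta)$. Since $L\Pi=\epsilon M\Pi$, we obtain

$$\|(I-\Pi)T_t\|_\infty+\|LT_t\|_\infty=O(\delta)\qquad(t\ge n^3). \tag{7}$$

Factoring $(I-\Pi)LT_t=\big((I-\Pi)T_{n^3}\big)\big(LT_{t-n^3}\big)$ then gives

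$$\|(I-\Pi)LT_t\|_\infty=O(\delta^2)\qquad(t\ge2n^3). \tag{8}$$

### D.2 Rebuilding and Copying a Pattern

**Lemma 5.** *Let $u$ be real with $\operatorname{osc}(u)=1$. Then at least $|\mathcal T_*|^{m-3}$ sequences $(t_1,\dots,t_m)$ with entries in $\mathcal T_*\cup\{b,\tau\}$ satisfy*

$$\operatorname{osc}\big(\big|V_{t_m}\cdots|V_{t_1}u|\cdots\big|\big)\ge c\,2^{-m}n^{-13}.$$

*Proof.* Since $V_t$ annihilates constants, we may assume that $u$ has mean zero. For a function $v$, let $\gamma(v)=v(*)-\int v\,d\mu$.

**Step 1: separating the hub from the cycle.** We find $u'\in\{u,|V_bu|\}$ with

$$\operatorname{osc}(u')\le1,\qquad|\gamma(u')|\ge cn^{-2}. \tag{9}$$

If $|u(*)|\ge1/4$, take $u'=u$. Otherwise, $|u|\ge1/2$ at some cycle vertex, while the cycle average is $-u(*)/n$. Thus $\|(I-\Pi)u\|_\infty\ge1/4$.

Every nonzero eigenvalue $\lambda$ of the normal matrix $L_0$ satisfies $1/n\le|b\lambda|\le1$. Therefore $|e^{-b\lambda}-e^{-2b\lambda}|\ge c/n$, and Parseval's identity gives

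$$\sum_x|V_b^0u(x)|\ge\Big(\sum_x|V_b^0u(x)|^2\Big)^{1/2}\ge c/n.$$

Since $V_b^0u(*)=0$, estimate (5) shows that $u'=|V_bu|$ satisfies (9).

**Step 2: erasing everything else.** Subtract the mean from $u'$, so that $\|u'\|_\infty\le1$ and $u'(*)=\gamma(u')$. Let $h(t)=T_tu'(*)$ and $\rho=1+1/n$. The cycle average of $T_tu'$ is $-h(t)/n$, so

$$h'(t)=-\epsilon\rho\,h(t)+\epsilon\sum_x\nu(x)\big((I-\Pi)T_tu'\big)(x).$$

The sum is bounded by $2$ in absolute value, and by (7) it is $O(\delta)$ for $t\ge n^3$. Hence $h(t)=e^{-\epsilon\rho t}h(0)+O(\delta)$ for $t\le2\tau$.

Let $w=\pm V_\tau u'$, with the sign chosen so that $\xi=w(*)\ge0$. Then

$$\xi=(e^{-\rho}-e^{-2\rho})|\gamma(u')|+O(\delta)\ge cn^{-2}.$$

The function $w$ has mean zero. By (7), it equals $-\xi/n+O(\delta)$ on the cycle, which is negative. Consequently,

$$|w|=2\xi\mathbf 1_{\{*\}}-w.$$

**Step 3: creating a two-level pattern.** We have $Lw(*)=\epsilon\rho\xi+O(\epsilon\delta)$, and $Lw$ has mean zero. By (8), $Lw=-\epsilon\rho\xi/n+O(\delta^2)$ on the cycle. Also, $L\mathbf 1_{\{*\}}$ equals $-\epsilon\nu$ on the cycle and $\epsilon$ at the hub.

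Put $\vartheta=\epsilon\xi/n\ge c\epsilon n^{-3}$ and $y=L|w|/\vartheta$. The preceding estimates give

$$y=\rho-2n\nu+O(\epsilon n^9)\ \text{ on the cycle},\qquad\|y\|_\infty\le Cn.$$

Define

$$v_1=\frac{\big|V_b|w|\big|}{b\vartheta}=\Big|\frac1b\int_b^{2b}T_ty\,dt\Big|.$$

On $\Omega_0$, the function $n\nu$ is a constant equal to $3+O(1/n)$. So $|\rho-2n\nu|=\rho+\kappa\mathbf 1_{\Omega_0}$ on the cycle, for a constant $\kappa=4+O(1/n)$. We have $0\le v_1\le Cn$, and by (5) and (6),

$$v_1=\rho+\kappa\mathbf 1_{\Omega_0}+O(\epsilon n^9)\qquad\text{at all $1$-deep vertices}.$$

**Step 4: copying the pattern.** Let $v_{r+1}=|V_tv_r|$, where $t\in\mathcal T_*$ is chosen arbitrarily at each step. Then $0\le v_{r+1}\le\operatorname{osc}(v_r)$, so $0\le v_r\le Cn$ for all $r$.

On $\mathbb R/n\mathbb Z$, let $F_1=\rho+\kappa\mathbf 1_{\Omega_0}$, and let $F_r=\kappa\mathbf 1_{\Omega_1\cup\Omega_2}$ for $r\ge2$. These functions satisfy

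$$F_{r+1}(x)=|F_r(x+n/3)-F_r(x-n/3)|.$$

Let $e_r$ be the maximum of $|v_r-F_r|$ over the $r$-deep vertices.

Suppose that $x$ is $(r+1)$-deep. By (6), with probability at least $1-\epsilon$, the vertex $x+Y_t$ is $r$-deep and lies in the same arc as $x+t$. The same holds with $2t$ in place of $t$. Together with (5), this gives

$$e_{r+1}\le2e_r+O(\epsilon n)+O(\epsilon tn)\le2e_r+O(\epsilon n^3).$$

Hence $e_r=O(2^r\epsilon n^9)=O(1/n)$ for $r\le m$. In particular, $\operatorname{osc}(v_r)\ge3$.

The sequences we have used begin with $(\tau,b)$ or $(b,\tau,b)$, according to Step 1. Their remaining entries, at least $m-3$ in number, are free in $\mathcal T_*$. Each sequence produces an oscillation of at least $3b\vartheta\ge c\,2^{-m}n^{-13}$. ∎

### D.3 Conclusion of the Proof

Apply Lemma 4 with $t_0=n/3$. For each fixed $j$, the wavelet $W_{s+j+1}$ built from $H_s$ converges to $V_{2^jn/3}$.

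Lemma 5 involves only finitely many sequences. The corresponding maps $U[p]$ therefore converge uniformly on the compact set of real functions with mean zero and oscillation one. They are also positively homogeneous and unchanged when a constant is added to the input.

Fix a sufficiently large $s$, and let $J_0$ be the index corresponding to $\tau$. For all $J\ge J_0$ and all real $u$, we obtain

$$\sum_{p\in\{0,\dots,J\}^m}\operatorname{osc}(U[p]u)^2\ge c\,|\mathcal T_*|^{m-3}4^{-m}n^{-26}\operatorname{osc}(u)^2. \tag{10}$$

Since $m\ge k^2$, the $m$-th root of the coefficient on the right is

$$\tfrac14|\mathcal T_*|\big(1-O(1/k)\big)\ge\tfrac14k-2\log_2k-O(1)\ge\Gamma_N>1$$

for large $N$.

Let $O_\ell=\sum_p\operatorname{osc}(U[p]f)^2$, where the sum is over paths of length $\ell$. Iterating (10) gives $O_{rm}\ge\Gamma_N^{rm}\operatorname{osc}(f)^2$ for all $r$. Since $H$ is stochastic, $\operatorname{osc}(|W_ju|)\le\operatorname{osc}(u)$, and so $O_{\ell+1}\le(J+1)O_\ell$. Rounding $\ell$ up to a multiple of $m$ yields

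$$O_\ell\ge(J+1)^{-m}\,\Gamma_N^\ell\operatorname{osc}(f)^2.$$

Finally, $U[p]f\ge0$ for nonempty $p$, the operator $A_J$ preserves integrals, and $\mu$ is the uniform probability measure. Therefore

$$\|S[p]f\|\ge\overline S[p]f\ge N^{-1}\operatorname{osc}(U[p]f).$$

Squaring and summing over paths of length $\ell$ completes the proof. ∎

## Appendix E. The Proof of Theorem 5 and Remark 1

*Part (i).* Let $C_Vf(v,e)$ be the average of $f(v,e')$ over the edges $e'\ne e$ containing $v$. Let $C_Ef(v,e)$ be the average of $f(v',e)$ over $v'\in e\setminus\{v\}$. Then $P=C_VC_E$.

Both factors are symmetric and block diagonal, and a block of size $d$ has eigenvalues $1$ and $-1/(d-1)$. Thus $M_V=I-C_V$ and $M_E=I-C_E$ are positive semidefinite. Both have norm at most $2$, and by hypothesis one has norm at most $3/2$.

Put $m_V=\langle M_Vf,f\rangle$ and $m_E=\langle M_Ef,f\rangle$. Then

$$\langle(I-P)f,f\rangle=m_V+m_E-\langle M_Ef,M_Vf\rangle,$$

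and

$$|\langle M_Ef,M_Vf\rangle|\le\sqrt{3m_Vm_E}\le\tfrac{\sqrt3}2(m_V+m_E).$$

Hence $\langle(I-H)f,f\rangle$ lies in the sector of half-angle $\pi/3$. Lemma 2 gives $K(H)\le2$.

All the frame bounds now follow from Theorem 1 and (4). Nonexpansiveness of $S$ follows from Theorem 1 of [2], which applies to any frame with upper bound one.

*Part (ii) and Remark 1.* In the subdivided graph, the position of the walk along its current path increases by one modulo $r$ at each step. So $P$ has the eigenvalue $e^{2\pi i/r}$, as does the directed cycle with $r$ vertices.

In both cases, $H$ has the eigenvalue $z=\cos(\pi/r)e^{i\pi/r}$. It satisfies

$$z^{2^{k+1}}=e^{-\eta}e^{2\pi i/3},\qquad\eta=-\tfrac{2r}3\log\cos(\pi/r)\le7/r.$$

For $r\ge7$, Lemma 3 gives $\sup_JB_J(H)\ge3\log_2(r/7)-12\ge3\log_2r-21$. For smaller $r$, the claim is trivial. ∎

## Appendix F. The Proof of Theorem 6

By the Sz.-Nagy dilation theorem [19], there is a unitary operator on a larger Hilbert space whose nonnegative powers compress to the powers of $P$. Every filter is an absolutely convergent power series in $P$. The spectral theorem for the dilation therefore gives

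$$B_J\big(g_\beta(I-P)\big)\le\sup_{|w|=1}B_J\big(g_\beta(1-w)\big),$$

where the scalars on the right are regarded as operators on $\mathbb C$.

The value $w=1$ contributes $1$. For $w\ne1$, write $1-w=2\cos\phi\,e^{i\phi}$ with $|\phi|<\pi/2$. Let $\zeta=(1-w)^\beta$ and $x=\operatorname{Re}\zeta$. Integrating $\zeta e^{-t\zeta}$ shows that, for $0\le t_1\le t_2$,

$$|e^{-t_1\zeta}-e^{-t_2\zeta}|\le\sec(\beta\phi)\,(e^{-t_1x}-e^{-t_2x}). \tag{11}$$

*Part (i).* Let $\beta=1/2$ and $y=\cos\phi$. Then $\sec^2(\phi/2)=2/(1+y)$ and $x=\sqrt{y(1+y)}\le y+\frac12$.

Put $p_0=1-e^{-x}$, and $p_j=e^{-2^{j-1}x}-e^{-2^jx}$ for $j\ge1$. We have $p_j\le1/4$ for $j\ge1$. Since $e^{-x}\ge e^{-1/2}e^{-y}\ge(1-y)/2$, we also have $p_0\le(1+y)/2$. Thus $\frac2{1+y}p_j^2\le p_j$ for every $j$, and (11) yields

$$B_J(e^{-\zeta})\le\sum_{j=0}^Jp_j+e^{-2^{J+1}x}=1-e^{-2^Jx}+e^{-2^{J+1}x}\le1.$$

The lower frame bound is Theorem 1. Nonexpansiveness of $S$ again follows from Theorem 1 of [2].

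*Part (ii).* By (11), the scalar $z=e^{-\zeta}$ satisfies $|1-z|\le\sec(\beta\pi/2)(1-|z|^2)$. Hence $K(z)\le\sec(\beta\pi/2)\le1/(1-\beta)$, and (3) gives the upper bound.

For the lower bound, we may assume $5(1-\beta)\le1$, since otherwise it is negative. Take $P=I-\alpha L_0$ on $\mathbb Z_n$, without a hub. Then $I-P$ has the eigenvalue $\lambda=\alpha(1-e^{2\pi i/n})$, whose argument is $-(\pi/2-\pi/n)$.

Choose an integer $s\ge0$ and $\alpha\in(0,1/2]$ with $-2^s\operatorname{Im}\lambda^\beta=2\pi/3$. Then $g_\beta(\lambda)^{2^s}=e^{-\eta}e^{2\pi i/3}$, where, for large $n$,

$$\eta=\tfrac{2\pi}3\cot\big(\beta(\pi/2-\pi/n)\big)\le5(1-\beta).$$

Lemma 3 now gives the lower bound. ∎
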